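# THE UNIQUE DYNAMICALLY COHERENT PIGNISTIC PROBABILITY FUNCTION FOR SETS OF PROBABILITIES.

Claude

*Autonomous unpublished manuscript*

**Summary:** Exactly one transformation of finitely generated credal sets into probability functions satisfies Smets' symmetry and linearity axioms and avoids Dutch books in two-stage experiments. It is the average of the lexicographic maxima of the set.

## 1. Introduction.

### 1.1. Beliefs, bets and updating.

Smets (1989) separated the **credal level**, where an agent holds beliefs, from the **pignistic level**, where the agent bets. By considering bets combined through a random generator with known probability $\alpha$, he derived a formula leading from the first level to the second. The formula is the Shapley (1953) value of the credibility function. It was meant for every model of uncertainty, including convex sets of probability functions.

Two difficulties have remained. First, a convex set is not determined by its lower probability. If the transformation may look at the set itself, Smets' axioms have many solutions, and his own can fall outside the set (Baroni and Vicig 2005). Second, as the last paragraph of his paper observes, the transformation does not commute with conditioning. This led to a debate on whether a two-level agent is exposed to Dutch books (Smets 1993, Snow 1998).

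Some failure to commute is unavoidable (§7). But consider a **two-stage experiment**, in which the agent has one set of probabilities for a first observation and a separate set for what follows each possible observation. Such beliefs are called rectangular (Epstein and Schneider 2003) or marginal extensions (Walley 1991). The updated beliefs are then specified in advance, so a sure loss cannot be blamed on the updating rule. Smets' formula incurs a sure loss even here (§2).

### 1.2. The result.

We show that both difficulties have the same solution. We add one axiom, which is Smets' axiom on combined bets for a generator whose $\alpha$ is **unknown**. Exactly one transformation then remains (theorem 5):

> Order the atoms at random. Keep the members of the set that give most probability to the first atom, then those among them that give most to the second, and so on. Average the resulting probability function over all orders.

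We assume no continuity and no monotonicity, and we do not assume that the pignistic probability belongs to the set. It follows that it does belong to the set and that it agrees with Smets' formula on belief functions. It also commutes with conditioning in every two-stage experiment and preserves independence (§7). In §8 we extend uniqueness to all strictly convex sets, and show that it cannot be extended to all closed convex sets.

### 1.3. Earlier work.

The formula is not new. For cores of cooperative games it is the **Alexia value** of Tijs (2005) and Tijs, Borm, Lohmann and Quant (2011). Funaki, Tijs and Brânzei (2007) showed that it is additive wherever the core is. Kongo, Funaki, Branzei and Tijs (2010) characterized it through an "average consistency" axiom, a reduced-game form of the recursion (6) below. Here that recursion is derived from axioms that mention neither orders nor maximization.

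The closest axiomatic selection from sets of probabilities is the Steiner point used by Gajdos, Hayashi, Tallon and Vergnaud (2008). It is linear and continuous, so by theorem 8 it admits a two-stage Dutch book. Other centres are compared by Miranda and Montes (2023). The plausibility transformation (Cobb and Shenoy 2006) commutes with Dempster's conditioning but is not linear.

### 1.4. Credal sets.

Atoms are taken from a fixed infinite supply, and a **frame** $\Omega$ is a finite non-empty set of atoms. We write $\Delta(\Omega)$ for the set of probability functions on $\Omega$, $u_\Omega$ for the uniform one, and $\delta_i$ for the one concentrated on atom $i$.

Until §8, a **credal set** is the convex hull of a finite non-empty subset of some $\Delta(\Omega)$. Its **support** consists of the atoms to which some member gives positive probability. It is **positive** on $\Omega$ if every member gives positive probability to every atom of $\Omega$. We write $K^i$ for the set of members of $K$ that maximize $p_i$.

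A **gamble** is a vector $x\in\mathbb R^\Omega$. The gamble $e_i$ pays 1 on $i$ and 0 elsewhere. The **upper expectation**
$$h_K(x)=\max_{p\in K}\;p\cdot x$$
is the support function of $K$. It determines $K$, and $h_{\alpha K+(1-\alpha)L}=\alpha h_K+(1-\alpha)h_L$. For such elementary facts see Schneider (2014).

## 2. Combined bets with known and unknown $\alpha$.

A **transformation** $\Gamma$ assigns a probability function $\Gamma_\Omega(K)\in\Delta(\Omega)$ to each credal set $K$ on each frame $\Omega$.

**Axiom B1: anonymity and false event.** For every injection $\iota:\Omega\to\Omega'$,
$$\Gamma_{\Omega'}(\iota K)=\iota\,\Gamma_\Omega(K).$$

Renaming atoms or adding impossible ones changes nothing, so we drop the index $\Omega$. The axiom implies that $\Gamma(K)$ is carried by the support of $K$ and that $\Gamma(\Delta(\Omega))=u_\Omega$.

**Axiom B2: known $\alpha$.** For all credal sets $K,L$ and all $\alpha\in[0,1]$,
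$$\Gamma(\alpha K+(1-\alpha)L)=\alpha\Gamma(K)+(1-\alpha)\Gamma(L).$$

These are Smets' requirements, stated for sets. They imply his further requirement $\Gamma(\{p\})=p$.

Now suppose that nothing is known about $\alpha$, and that the frame records which side the generator selected. Then $K$ and $L$ have disjoint supports, and the agent's beliefs are
$$K\vee L=\bigcup_{0\le\alpha\le1}\big(\alpha K+(1-\alpha)L\big),\qquad h_{K\vee L}=\max(h_K,h_L).$$

**Axiom B3: unknown $\alpha$.** If $K$ and $L$ have disjoint supports, there is some $\alpha\in[0,1]$ such that
$$\Gamma(K\vee L)=\alpha\Gamma(K)+(1-\alpha)\Gamma(L).$$

This $\alpha$ may depend on $K$ and $L$ in any way.

A violation of B3 gives the classical Dutch book (Teller 1973). Let $P=\Gamma(K\vee L)$ violate it. Then for one side, say the support $C$ of $K$, we have $P(C)>0$ and $P(\cdot|C)\ne\Gamma(K)$. Some gamble vanishing outside $C$ has positive expectation under $P$ and negative expectation under $\Gamma(K)$. The agent pays a small price for it, and gives it away on learning $C$. The price is lost whatever happens.

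Smets' formula, applied to the lower probability of a credal set, violates B3. For $\{u_{\{1,2\}}\}\vee\{u_{\{3,4\}}\}\vee\{\delta_5\}$ it gives $11/30$ to atom 5 and $19/120$ to each other atom. Given $\{1,2,5\}$, atom 5 therefore gets $22/41$. But for $\{u_{\{1,2\}}\}\vee\{\delta_5\}$ the formula gives it $1/2$.

We shall use B2 in the following form. For a finite combination $f=\sum_r c_rh_{K_r}$ with real coefficients, put
$$\Gamma(f)=\sum_r c_r\Gamma(K_r).$$
This is well defined. Indeed, if $f=0$, evaluation at the constant gamble 1 gives $\sum c_r=0$. After normalization, the positive terms and the negative terms describe the same mixture of credal sets, and B2 gives $\sum c_r\Gamma(K_r)=0$. Since $x_i=h_{\{\delta_i\}}(x)$, the linear function $x\mapsto v\cdot x$ is sent to $v$.

## 3. The lexicographic transformation.

For an order $\sigma$ of the $n$ atoms of $\Omega$, let $\mathrm{lex}_\sigma(K)$ be the lexicographically greatest member of $K$ when coordinates are read in the order $\sigma$. Define
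$$\Lambda(K)=\frac1{n!}\sum_\sigma \mathrm{lex}_\sigma(K).\tag{1}$$
By convexity, $\Lambda(K)\in K$.

**Theorem 1.** $\Lambda$ satisfies B1, B2 and B3.

**Proof.** The point $\mathrm{lex}_\sigma(K)$ depends only on the order induced on the support of $K$, and this order is uniformly distributed. This gives B1. A lexicographic order is compatible with addition and with multiplication by positive numbers, so each $\mathrm{lex}_\sigma$ satisfies B2.

For B3, consider the first atom of $\sigma$ that belongs to one of the two supports. If it belongs to the support of $K$, every member of $K\vee L$ maximizing its probability lies in $K$. Hence $\mathrm{lex}_\sigma(K\vee L)=\mathrm{lex}_\sigma(K)$, and symmetrically for $L$. Which support comes first is independent of the orders inside the supports. So B3 holds, with weights proportional to the sizes of the supports. QED

In §§4 and 5, $\Gamma$ is any transformation satisfying B1 to B3.

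## 4. The weight of a credal set.

Axiom B3 leaves $\alpha$ free. We first show that the axioms together force it to count atoms.

**Theorem 2.** Let $K$ be positive on a frame $\Omega$ of $n$ atoms, and let $Z$ be a set of $k\ge1$ other atoms. Then
$$\Gamma(K\vee\Delta(Z))=\frac{n}{n+k}\,\Gamma(K)+\frac{k}{n+k}\,u_Z.\tag{2}$$

**Proof.** *Step 1: reduction to one number.* This is the ratio argument of Luce (1959). For any credal set $K$ on $\Omega$, positive or not, B1 and B3 give
$$\Gamma(K\vee\Delta(Z))=w_k\Gamma(K)+(1-w_k)u_Z,$$
where $w_k$ depends only on $K$ and $k$. Call $w(K)=w_1$ the **weight** of $K$.

For $k\ge2$ and $z\in Z$, apply B3 to $(K\vee\{\delta_z\})\vee\Delta(Z\setminus\{z\})$. It gives a number $\beta$ with $w_k=\beta w_1$ and $(1-w_k)/k=\beta(1-w_1)$. Hence $w_k=s_{w(K)}(k)$, where
$$s_t(k)=\frac{t}{t+k(1-t)}\quad(k\ge1),\qquad s_t(0)=1.$$
It is therefore enough to prove that $w(K)=n/(n+1)$ when $K$ is positive.

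The sequences $s_t$, $t\in[0,1]$, are linearly independent. For $0<t<1$ they are rational functions of $k$ with distinct poles, while $s_1$ is constant and $s_0$ is non-zero only at $k=0$.

*Step 2: cuts.* Let a hyperplane meet $K$ in $K_0$, and let $K_1,K_2$ be the parts of $K$ in the two closed half-spaces. Then $h_K=\max(h_{K_1},h_{K_2})$. Also $h_{K_0}=\min(h_{K_1},h_{K_2})$, because every segment from $K_1$ to $K_2$ meets $K_0$. Thus
$$h_K+h_{K_0}=h_{K_1}+h_{K_2},$$
and this remains true when each term is replaced by its maximum with $h_{\Delta(Z)}$. Apply $\Gamma$ and keep the coordinates in $\Omega$. For every $k\ge0$,
$$s_{w(K)}(k)\Gamma(K)+s_{w(K_0)}(k)\Gamma(K_0)=s_{w(K_1)}(k)\Gamma(K_1)+s_{w(K_2)}(k)\Gamma(K_2).$$
Put $\Gamma^t(M)=\Gamma(M)$ if $w(M)=t$, and $\Gamma^t(M)=0$ otherwise. By linear independence, for every $t$,
$$\Gamma^t(K)+\Gamma^t(K_0)=\Gamma^t(K_1)+\Gamma^t(K_2).\tag{3}$$
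Each non-zero term has total mass 1, so the two sides have equally many non-zero terms.

*Step 3: single probability functions.* We prove $w(\{r\})=n/(n+1)$ for positive $r$, by induction on $n$. For $n=1$ this follows from B1.

For $n\ge2$, $r$ is an interior point of a segment $K=\{p\}\vee\{\delta_i\}$, where $p$ is positive on $\Omega\setminus\{i\}$. Since $w(\{p\})=(n-1)/n$, the point $\Gamma(K)$ is interior to $K$. Cut $K$ at $K_0=\{r\}$. Each half is a mixture of $K$ with one endpoint. By B2, $\Gamma(K_1)$ and $\Gamma(K_2)$ are interior to $K_1$ and $K_2$, so neither equals $r$.

If $w(\{r\})\ne w(K)$, then (3) with $t=w(\{r\})$ would give $r=\Gamma(K_1)$ or $r=\Gamma(K_2)$. Hence $w(\{r\})=w(K)$. Finally $K\vee\{\delta_z\}=\{p\}\vee\Delta(\{i,z\})$, and by step 1 the transform of this set gives $z$ probability $1/(n+1)$. So $w(K)=n/(n+1)$.

*Step 4: all positive sets.* We use induction on the dimension $d$ of $K$. Let $d\ge1$ and suppose $t=w(K)\ne n/(n+1)$.

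Let $K^+\supseteq K$ be any positive credal set with the same affine hull. We obtain $K$ from $K^+$ by cutting successively along the facets of $K$. Each section is positive and has dimension below $d$, so its weight is not $t$. By (3), if one half in such a cut has weight $t$, then the whole has weight $t$ and the same transform. Going back through the cuts gives $\Gamma(K^+)=\Gamma(K)$.

Choose $K^+$ with $K$ in its relative interior. For a small $v\ne0$ parallel to $K$, the set $K^++v$ is also positive and contains $K$. Then
$$\Gamma(K)=\Gamma(K^++v)=\Gamma(K^+)+v=\Gamma(K)+v,$$
a contradiction. QED

## 5. The gambles that matter.

We now show that $\Gamma(K)$ depends only on the upper expectations of gambles close to the $e_i$. The idea is to replace two atoms by $N$ copies each. This produces $N^2$ copies of any discrepancy, and by (2) each has a coefficient of order $1/N$. Their sum must nevertheless stay bounded.

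**Theorem 3.** Let $K,L$ be positive on $\Omega$, and let $i\ne j$ be atoms of $\Omega$. Suppose that for every gamble $x$,
$$h_K(x)\ne h_L(x)\quad\Longrightarrow\quad \max(h_K(x),h_L(x))\le\min(x_i,x_j).\tag{4}$$
Then $\Gamma(K)=\Gamma(L)$.

**Proof.** Let $n=|\Omega|$. Replace $i$ and $j$ by disjoint sets $U$ and $V$ of $N\ge2$ new atoms each. For $a\in U$ and $b\in V$, let $K_{ab},L_{ab}$ be the copies of $K,L$ in which $i,j$ are renamed $a,b$. Put $Z_{ab}=(U\cup V)\setminus\{a,b\}$ and
$$D_{ab}=\max\big(h_{K_{ab}},h_{\Delta(Z_{ab})}\big)-\max\big(h_{L_{ab}},h_{\Delta(Z_{ab})}\big).$$
By theorem 2,
$$\Gamma(D_{ab})=\frac{n}{n+2N-2}\big(\Gamma(K_{ab})-\Gamma(L_{ab})\big).\tag{5}$$

If $D_{ab}(x)\neq0$, then $h_{K_{ab}}(x)\ne h_{L_{ab}}(x)$, and the larger of the two exceeds every $x_z$ with $z\in Z_{ab}$. By (4), $a$ and $b$ are then the unique maximizers of $x$ on $U$ and on $V$. So $\sum_{a,b}D_{ab}(x)$ equals the term of any one pair of maximizers.

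Let $M_U$ and $M'_U$ be the largest and second largest coordinates of $x$ on $U$, counted with multiplicity, and define $M_V,M'_V$ likewise. Put $F_K=\max_{a,b}h_{K_{ab}}$. This maximum is attained at any pair of maximizers, since upper expectations are increasing. With $F_L$ defined in the same way,
$$\sum_{a,b}D_{ab}=\max(F_K,M'_U,M'_V)-\max(F_L,M'_U,M'_V).$$
Add $M_U+M_V$ to both maxima. The first becomes
$$\max\big(F_K+M_U+M_V,\;\;(M_U+M'_U)+M_V,\;\;M_U+(M_V+M'_V)\big).$$
Here $M_U+M'_U$ is the maximum of $x_a+x_{a'}$ over distinct $a,a'\in U$. The whole expression is thus a maximum of linear forms whose coefficients are non-negative and add up to 3. It equals $3h_{K^*}$ for a credal set $K^*$. Similarly the second maximum becomes $3h_{L^*}$. Therefore
$$\sum_{a,b}\Gamma(D_{ab})=3\big(\Gamma(K^*)-\Gamma(L^*)\big).$$

In this equality of vectors, add up the coordinates in $U$ into one coordinate $i$, and those in $V$ into one coordinate $j$. The right side is still three times a difference of probability functions. By (5),
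$$\frac{nN^2}{n+2N-2}\,\big\|\Gamma(K)-\Gamma(L)\big\|_1\le6.$$
Let $N\to\infty$. QED

**Theorem 4.** Let $f$ be a linear combination of upper expectations of credal sets on $\Omega$. If $f$ vanishes in a neighbourhood of each $e_i$, then $\Gamma(f)=0$.

**Proof.** We have $f(x+c)=f(x)+cf(1)$ for constants $c$, and the hypothesis forces $f(1)=0$. So $f$ is positively homogeneous and unchanged by adding constants. It is determined by its values on
$$S=\{x:\ \min_i x_i=0,\ \max_i x_i=1\},$$
which is a union of faces of the unit cube.

A point $x\in S$ other than the $e_i$ has two positive coordinates $i,j$ and a zero coordinate $l$. Every positive probability function $r$ close enough to $\delta_l$ satisfies $r\cdot x<\min(x_i,x_j)$. The compact set $S$ is therefore covered by the interior of $\{f=0\}$ and the open sets
$$O(i,j,r)=\{x:\ r\cdot x<\min(x_i,x_j)\},\qquad i\ne j,\ r\text{ positive}.$$

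Triangulate the faces of $S$ so that $f$ is linear on each simplex and the closed star of each vertex lies in one set of this cover. Let $\varphi_v$ equal 1 at the vertex $v$ and 0 at the other vertices, and be affine on each simplex. Extend it by $\varphi_v(\lambda x+c)=\lambda\varphi_v(x)$ for $\lambda\ge0$. Then $f=\sum_v f(v)\varphi_v$.

Fix $v$ with $f(v)\neq0$. Its star lies in some $O(i,j,r)$. The function $\varphi_v$ is continuous, and it is linear on the regions cut out by finitely many hyperplanes $a_m\cdot x=0$, where each $a_m$ has coordinate sum zero. Adding a large multiple of $\sum_m|a_m\cdot x|$ makes it convex. Hence $\varphi_v=h_P-h_Q$, where $P,Q$ are polytopes of vectors with coordinate sum zero.

For small $\varepsilon>0$, the sets $K=r+\varepsilon P$ and $L=r+\varepsilon Q$ are positive credal sets, and $h_K-h_L=\varepsilon\varphi_v$. By compactness, for small $\varepsilon$ both $h_K$ and $h_L$ are below $\min(x_i,x_j)$ on the star of $v$. These inequalities are preserved by $x\mapsto\lambda x+c$ with $\lambda>0$, so (4) holds. Theorem 3 gives $\Gamma(\varphi_v)=0$. Summing over $v$ gives $\Gamma(f)=0$. QED

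## 6. The pignistic probability function.

**Theorem 5.** $\Lambda$ is the only transformation that satisfies B1, B2 and B3.

**Proof.** Let $\Gamma$ satisfy the axioms. We use induction on the number $n$ of atoms, the case $n=1$ being trivial.

Let $K$ be positive on $\Omega$. Put $m_i=\max_{p\in K}p_i$ and write
$$K^i=m_i\delta_i+(1-m_i)L_i,$$
where $L_i$ is positive on $\Omega\setminus\{i\}$. Since $K$ has finitely many vertices, for $x$ near $e_i$ we have
$$h_K(x)=m_ix_i+(1-m_i)h_{L_i}(x).$$
Define
$$g_i=h_{L_i\vee\{\delta_i\}}-h_{L_i}=\max(x_i-h_{L_i},0).$$
Near $e_i$ this equals $x_i-h_{L_i}$. Near $e_j$, $j\ne i$, it vanishes, because $h_{L_i}(e_j)>0$. Also $h_{\Delta(\Omega)}=x_i$ near $e_i$. Hence
$$f=h_K-h_{\Delta(\Omega)}+\sum_i(1-m_i)g_i$$
vanishes near every $e_i$, and $\Gamma(f)=0$ by theorem 4.

By theorem 2, $\Gamma(g_i)=(\delta_i-\Gamma(L_i))/n$. Therefore
$$\Gamma(K)=\frac1n\sum_i\big(m_i\delta_i+(1-m_i)\Gamma(L_i)\big)=\frac1n\sum_i\Gamma(K^i).\tag{6}$$
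By theorem 1, $\Lambda$ also satisfies (6). Since $\Gamma(L_i)=\Lambda(L_i)$ by induction, $\Gamma(K)=\Lambda(K)$.

For arbitrary $K$, the set $\frac12K+\frac12\{u_\Omega\}$ is positive, and B2 completes the proof. QED

Suppose $K$ is the set of probability functions dominating a belief function, or any 2-monotone credibility function. Then the points $\mathrm{lex}_\sigma(K)$ are its marginal vectors (Shapley 1971), so $\Lambda(K)$ is its Shapley value (Tijs et al. 2011). Smets' generalized insufficient reason principle is recovered on this class.

None of the three axioms can be dropped:

- $\mathrm{lex}_\sigma$, for one fixed order of all atoms, satisfies B2 and B3.
- The member of maximal entropy satisfies B1 and B3.
- Smets' formula applied to the lower probability satisfies B1 and B2.

## 7. Conditioning and independence.

Let $C_1,\dots,C_m$ partition $\Omega$. Let $Q$ be a credal set with support $\{1,\dots,m\}$, and let $L_c$ be a credal set on $C_c$. The **two-stage** credal set built from them is
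$$M=\Big\{\sum_c q_c\,p^c:\ q\in Q,\ p^c\in L_c\Big\}.$$
Conditioning on $C_c$ all members that give it positive probability yields $L_c$. So does conditioning only the members that make $C_c$ most probable, which extends Dempster's rule (Gilboa and Schmeidler 1993).

Call $\Gamma$ **dynamically coherent** if, for every two-stage set, $\Gamma(M)(\cdot|C_c)=\Gamma(L_c)$ whenever $\Gamma(M)(C_c)>0$.

**Theorem 6.** $\Lambda$ is the only dynamically coherent transformation satisfying B1 and B2. Moreover $\Lambda(M)(C_c)>0$ for every $c$.

**Proof.** Dynamic coherence with $Q=\Delta(\{1,2\})$ gives B3, so uniqueness follows from theorem 5.

To show that $\Lambda$ is dynamically coherent, we may assume that $C_c$ is the support of $L_c$. Fix $\sigma$, and let $\tau$ be the order in which the cells first appear in $\sigma$. For given $q$, the lexicographically greatest choice is $p^c=\mathrm{lex}_\sigma(L_c)$, which is positive at the first atom of $C_c$. Comparing the vectors $\sum_c q_cp^c$ in the order $\sigma$ thus amounts to comparing the vectors $q$ in the order $\tau$. Hence
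$$\mathrm{lex}_\sigma(M)=\sum_c \mathrm{lex}_\tau(Q)_c\;\mathrm{lex}_\sigma(L_c).$$

For uniform $\sigma$, the order $\tau$ is independent of the orders inside the cells. So $\Lambda(M)=\sum_c\bar q_c\Lambda(L_c)$, where $\bar q$ is the mean of $\mathrm{lex}_\tau(Q)$. Finally $\bar q_c>0$, because $\tau$ begins with $c$ with positive probability. QED

The theorem can be applied at each node of a multi-stage experiment built in this way. The agent's successive betting rates are then the conditional probabilities of one probability function, so no Dutch book exists.

**Theorem 7.** Let $K\otimes L$ be the convex hull of the products $p\otimes q$, with $p\in K$ and $q\in L$. Then $\Lambda(K\otimes L)=\Lambda(K)\otimes\Lambda(L)$.

**Proof.** A uniform order can be generated by independent uniform draws, repetitions having no effect. So $\Lambda(K)$ is the mean final point of the Markov chain that starts at $K$ and moves from $K'$ to $(K')^i$, with $i$ uniform on the support of $K'$.

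A lexicographic maximum of $K\otimes L$ is a vertex, so we may maximize over products only. Suppose the surviving products are those with $p\in K'$ and $q\in L'$. A pair $(i,j)$ drawn outside the product of the two supports changes nothing. The next pair drawn inside it has independent uniform components, and it replaces $K',L'$ by $(K')^i,(L')^j$. Counted at these draws, the two chains run independently. Their final points are therefore independent. QED

Uniqueness also tells us what cannot be required.

**Theorem 8.** No dynamically coherent transformation satisfying B1 and B2 is continuous for the Hausdorff distance. None depends only on the lower probability of the credal set.

**Proof.** Such a transformation is $\Lambda$. Let $K_\varepsilon=\{(1-\varepsilon)\delta_1+\varepsilon\delta_2\}\vee\{\delta_3\}$. Then $\Lambda(K_\varepsilon)$ gives atom 3 probability $1/3$ for $0<\varepsilon<1$, and $1/2$ for $\varepsilon=0$.

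The set $K_{1/2}$ has the same lower probability as $\frac12\Delta(\{1,3\})+\frac12\Delta(\{2,3\})$. The transform of the latter gives atom 3 probability $1/2$. QED

Nor can commutation with conditioning be required for all credal sets, as Smets' Mr. Jones example shows. Axioms B1 and B2 send $\frac12\Delta(\{1,2\})+\frac12\{\delta_3\}$ to $(\frac14,\frac14,\frac12)$, so atom 2 gets $1/3$ given $\{2,3\}$. Conditioning first gives it $1/4$ if all members are conditioned, and $1/2$ under Dempster's rule.

## 8. Closed convex sets.

Formula (1) and theorem 1 apply unchanged to all non-empty closed convex subsets of the simplices $\Delta(\Omega)$.

**Theorem 9.** Let $\Gamma$ satisfy B1 to B3 on all these sets. Suppose each $p_i$ has a unique maximizer $v^i$ in $K$, as happens when $K$ is strictly convex. Then
$$\Gamma(K)=\Lambda(K)=\frac1n\sum_i v^i.$$
There are, however, closed convex sets on which two solutions of B1 to B3 differ.

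**Proof.** By theorem 5, $\Gamma=\Lambda$ on polytopes, so we may assume $n\ge3$.

*Step 1: theorems 2 and 3 remain true.* Steps 1 and 2 of the proof of theorem 2 did not use finite generation. Let $K$ be a positive closed convex set of least dimension with weight $t\ne n/(n+1)$, and work in its affine hull. By (3), a closed convex subset of $K$ cut by a hyperplane has weight $t$ if and only if one of its halves does. Repeated cutting gives arbitrarily small polytopes $R$ with $w(K\cap R)=t$.

Fix two relative interior points of $K$. If $R$ is small enough, one of them, $y$, is far from $R$ compared with the diameter of $R$. Coordinates add up to 1, so $y_i>\max_{p\in R}p_i$ for some $i$. The set $K'=K\cap\mathrm{conv}(R\cup\{y\})$ has weight $t$, since $K\cap R$ is obtained from it by cuts.

Cut $K'$ by the hyperplane $p_i=y_i-\eta$. For small $\eta>0$, the tip $K_2$ containing $y$ and the section $K_0$ are polytopes, and so have weight $n/(n+1)$. The other half has weight $t$. By (3), $\Lambda(K_2)=\Lambda(K_0)$. But $\Lambda(K_2)_i>y_i-\eta=\Lambda(K_0)_i$, a contradiction. So theorem 2 extends, and the proof of theorem 3 then applies unchanged.

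*Step 2: theorem 4 remains true.* Let $E$ be the space of vectors with coordinate sum zero, with Euclidean norm $|x|$. Identify functions unchanged by adding constants with functions on $E$. Let $\chi\ge0$ be smooth and homogeneous of degree 0 on $E\setminus\{0\}$. Let $P\subset E$ be compact, convex and contained in the ball of radius $\rho$ about 0.

If $h_P$ is smooth off the origin, then on the unit sphere the Hessian of $\chi h_P$ is $\chi D^2h_P\ge0$ plus terms of norm at most $c_\chi\rho$. This Hessian annihilates the radial direction, and the Hessian of $|x|$ is the identity on tangential directions. Hence $\chi h_P+c_\chi\rho|x|$ is convex. By approximation this holds for every such $P$.

Thus $\chi h_P$ is a difference of support functions of subsets of $E$ of radius $O(\rho)$. A set $P'\subset E$ of radius $\rho'$ gives the credal set $u_\Omega+P'/(n\rho')$, so $\|\Gamma(h_{P'})\|_1\le2n\rho'$. Consequently
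$$\|\Gamma(\chi h_P)\|_1\le C_\chi\,\rho.\tag{7}$$
In theorem 4, $f(1)=0$, so $f$ is a difference of support functions of subsets of $E$. We have just shown that $\chi f$ is one too. That proof now goes through with the terms $f(v)\varphi_v$ replaced by the functions $\chi f$, for a finite smooth partition of unity subordinate to the same cover.

*Step 3: the formula.* Let $P=\mathrm{conv}\{v^1,\dots,v^n\}$, and let
$$P_{i,\eta}=\{p-v^i:\ p\in K,\ p_i\ge v^i_i-\eta\}.$$
Near $e_i$ we have $h_P=v^i\cdot x$ and $h_K=v^i\cdot x+h_{P_{i,\eta}}$. Fix functions $\chi_i$ as in step 2, equal to 1 near $e_i$ and to 0 near the other $e_j$. Then
$$h_K-h_P-\sum_i\chi_ih_{P_{i,\eta}}$$
vanishes near every $e_i$, so $\Gamma$ sends it to 0. Since $v^i$ is the unique maximizer, $P_{i,\eta}$ shrinks to $\{0\}$ as $\eta\to0$. By (7), $\Gamma(K)=\Gamma(P)=\frac1n\sum_iv^i$.

*Step 4: a second solution.* Given $\sigma$, maximize $\sum_k\varepsilon_kp_{\sigma(k)}$ over $K$, breaking ties by $\mathrm{lex}_\sigma$. Let first $\varepsilon_n$, then $\varepsilon_{n-1}$, and so on down to $\varepsilon_1$, tend to $0^+$ along one fixed ultrafilter. Average the limits over $\sigma$. The proof of theorem 1 shows that this transformation satisfies B1 to B3.

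Take $b=(0,0,1,-1)$ and
$$K=u_{\{1,2,3,4\}}+\tfrac14\,\mathrm{conv}\Big(\{b\}\cup\{(-t^2,\,t,\,0,\,t^2-t):0\le t\le\tfrac12\}\Big).$$
For orders beginning with 2, 3, 4, $(1,3)$ or $(1,4)$, the new limit equals $\mathrm{lex}_\sigma(K)$. For the two orders beginning with $(1,2)$, it is the limit of the curve points $t=\varepsilon_2/(2\varepsilon_1)$, namely the point $t=0$. The lexicographic maximum is that same point for $(1,2,4,3)$, but it is the point given by $b$ for $(1,2,3,4)$. The two averages differ. QED

## 9. Conclusions.

For belief functions, combined bets with a known $\alpha$ determine the pignistic probability function. For finitely generated sets of probabilities, it is determined once the same requirement is made for an unknown $\alpha$. The resulting agent bets with a member of the credal set, and updates those bets by Bayes' rule in every two-stage experiment. The rule is easy to estimate by sampling orders, since each order requires at most $n$ linear programs.

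This coherence has a price, and theorem 8 shows that it cannot be avoided. The agent must keep the whole credal set, because its lower probability is not enough. The agent must also accept a discontinuity between an atom that is impossible and one that is barely possible. Like Smets' own rule, the transformation depends on the choice of atoms.

## Bibliography.

BARONI P. and VICIG P. (2005) An uncertainty interchange format with imprecise probabilities. *Int. J. Approximate Reasoning* 40.

COBB B.R. and SHENOY P.P. (2006) On the plausibility transformation method for translating belief function models to probability models. *Int. J. Approximate Reasoning* 41.

EPSTEIN L.G. and SCHNEIDER M. (2003) Recursive multiple-priors. *J. Economic Theory* 113.

FUNAKI Y., TIJS S. and BRÂNZEI R. (2007) Leximals, the lexicore and the average lexicographic value. CentER Discussion Paper 2007-97.

GAJDOS T., HAYASHI T., TALLON J.-M. and VERGNAUD J.-C. (2008) Attitude toward imprecise information. *J. Economic Theory* 140.

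GILBOA I. and SCHMEIDLER D. (1993) Updating ambiguous beliefs. *J. Economic Theory* 59.

KONGO T., FUNAKI Y., BRANZEI R. and TIJS S. (2010) Non-cooperative and axiomatic characterizations of the average lexicographic value. *Int. Game Theory Review* 12.

LUCE R.D. (1959) *Individual Choice Behavior.* Wiley.

MIRANDA E. and MONTES I. (2023) Centroids of the core of exact capacities: a comparative study. *Annals of Operations Research* 321.

SCHNEIDER R. (2014) *Convex Bodies: The Brunn–Minkowski Theory.* 2nd ed., Cambridge University Press.

SHAPLEY L.S. (1953) A value for n-person games. In *Contributions to the Theory of Games II*, Princeton University Press.

SHAPLEY L.S. (1971) Cores of convex games. *Int. J. Game Theory* 1.

SMETS P. (1989) Constructing the pignistic probability function in a context of uncertainty. *Fifth Workshop on Uncertainty in Artificial Intelligence.* Posted on arXiv in 2013.

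SMETS P. (1993) No Dutch book can be built against the TBM even though update is not obtained by Bayes rule of conditioning. *Workshop on Probabilistic Expert Systems*, Rome.

SNOW P. (1998) The vulnerability of the transferable belief model to Dutch books. *Artificial Intelligence* 105.

TELLER P. (1973) Conditionalization and observation. *Synthese* 26.

TIJS S. (2005) The first steps with Alexia, the average lexicographic value. CentER Discussion Paper 2005-123.

TIJS S., BORM P., LOHMANN E. and QUANT M. (2011) An average lexicographic value for cooperative games. *European J. Operational Research* 213.

WALLEY P. (1991) *Statistical Reasoning with Imprecise Probabilities.* Chapman and Hall.
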